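# The worst-case ratio of rank-k splitting bounds for (−1,1)-quadratic optimization, for k up to n/polylog n

Claude

*Autonomous unpublished manuscript*

**Keywords:** Unconstrained quadratic programming; Spectral bounds; Semidefinite programming; Cut polytope

**Abstract.** For the problem

$$(QP)\quad \min\{x^\top Qx \mid x\in\{-1,1\}^n\},$$

where Q is symmetric with zero diagonal, a lower bound results from writing Q as a sum of matrices of rank at most k and minimizing each term exactly. The best such bound dominates the semidefinite relaxation, the spectral bounds that use k eigenvectors, and all cutting planes on k variables. We prove that for every ε > 0 there is a constant C such that, for large n and $1\le k\le n/(\ln n)^C$, its worst-case ratio to the optimum lies between $(1-\varepsilon)\ln n$ and $(1+\varepsilon)\ln n$. The same is true of the semidefinite relaxation alone. The polylogarithmic factor in the range of k cannot be removed. In contrast, a single subproblem with at most k negative eigenvalues and unrestricted rank always achieves the ratio $O(\ln(3n/k))$.

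## 1. Introduction

For a real symmetric matrix Q of order n, write

$$(QP)\qquad Z^*(Q)=\min\{x^\top Qx \mid x\in\{-1,1\}^n\}.$$

The diagonal of Q only adds a constant to the objective, so an *instance* will be a nonzero symmetric matrix with zero diagonal. Its objective is affine in each variable. Hence $Z^*(Q)$ is also the minimum over $[-1,1]^n$, and it is negative. The *ratio* of a lower bound B is $B/Z^*(Q)\ge1$.

The usual point of comparison is the semidefinite bound

$$SDP(Q)=\max\Big\{-\sum_i u_i \;\Big|\; Q+Diag(u)\succeq0\Big\}.$$

Its worst case is known from Nemirovski et al. (1999), Megretski (2001) and Charikar and Wirth (2004) for the upper estimate, and from Alon et al. (2006) for the lower one.

**Proposition 1.1.** *The largest ratio of the semidefinite bound on instances of order n is* $\Theta(\ln n)$.

Many attempts to improve this bound use subproblems of small rank, large classes of which are polynomially solvable (Allemand et al., 2001). Examples are Malik et al. (2006), Halikias et al. (2007) and Sun et al. (2012); see Stevens et al. (2026) for recent algorithms based on low rank. Ben-Ameur and Neto (2010) give bounds involving the distances from $\{-1,1\}^n$ to spans of eigenvectors. They also propose replacing Q by a sum of matrices of small rank. We study the best bound that this idea can give:

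$$B_k(Q)=\sup\Big\{\sum_j Z^*(Q_j)\;\Big|\;Q=\sum_jQ_j,\ \ Q_j\text{ symmetric},\ \ \operatorname{rank}Q_j\le k\Big\}.$$

The sums are finite, with no limit on the number of terms or on the cost of solving them. Let $\rho_k(n)$ be the supremum of $B_k(Q)/Z^*(Q)$ over instances of order n. Our main result (Theorem 4.2) is that for every ε > 0 and all large n,

$$(1-\varepsilon)\ln n\le\rho_k(n)\le(1+\varepsilon)\ln n\qquad\text{for }1\le k\le n/(\ln n)^{C(\varepsilon)}.$$

Thus subproblems of rank $n^{0.99}$, for example, do not even improve the leading constant of the semidefinite ratio.

The bound $B_k$ accounts for every valid inequality of the cut polytope whose matrix has rank at most k. These include the gap inequalities of Laurent and Poljak (1996), which have rank one, and the exact subgraph constraints on k vertices of Adams et al. (2015). The closest earlier lower bounds that we know concern constraints of the latter kind for the maximum cut problem, with $k=n^{o(1)}$ and a constant ratio (Raghavendra and Steurer, 2009; Barak et al., 2015). An inequality of rank k, however, may involve all the variables. Problem (QP) is also hard to approximate within $(\ln n)^{1-o(1)}$ under quasi-polynomial reductions (Minzer and Zheng, 2024, following Arora et al., 2005). This does not limit $B_k$, whose definition places no restriction on running time.

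Our instances have two parts. The first forces every good solution to carry a certain algebraic structure. The second penalizes this structure through linear forms that occasionally leave $[-1,1]$. A correction of small variance would repair these forms, but the objective tolerates only corrections from a fixed random subspace. The main step is to show that no projection of dimension k detects this restriction.

We use the following notation. The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The matrix $\operatorname{off}(Y)$ is Y with its diagonal set to zero. The orthogonal projector on a subspace H is $P_H$. Two matrices *agree on H* if $P_HYP_H=P_HY'P_H$. The *second moment* of a random vector x is $\mathbb E\,xx^\top$.

Section 2 gives general properties of splitting bounds, including the main step above. Section 3 constructs the instances. Section 4 proves the matching upper estimate and compares rank with the number of negative eigenvalues. Section 5 lists what remains open.

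## 2. Splitting bounds for problem (QP)

### 2.1. Basic properties

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Q+Diag(u)$. Let $d_j$ be the distance from $\{-1,1\}^n$ to the span of the first j vectors of an orthonormal eigenbasis.

**Proposition 2.1.** *We have* $SDP(Q)\le B_k(Q)\le Z^*(Q)$. *Moreover, for every u and* $k<n$,

$$\lambda_1n+\sum_{j\le k}d_j^2(\lambda_{j+1}-\lambda_j)-\sum_iu_i\le B_k(Q).$$

**Proof.** The inequality $B_k\le Z^*$ is clear. A diagonal matrix splits into terms of rank one whose optimal values add up to its trace. A positive semidefinite matrix splits into terms of rank one with nonnegative optimal values. This gives $SDP\le B_1\le B_k$.

If $P_j$ projects on the first j eigenvectors, then

$$Q+Diag(u)=\lambda_1I+\sum_{j<n}(\lambda_{j+1}-\lambda_j)(I-P_j).$$

For $j\le k$ we use $Z^*(-P_j)=d_j^2-n$. The terms with $j>k$ are positive semidefinite. □

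When k is close to n, principal submatrices already give a good ratio.

**Proposition 2.2.** *For* $2\le k\le n$ *we have* $\rho_k(n)\le4n/k$.

**Proof.** Let $Q_S$ be Q with the entries outside $S\times S$ set to zero. For a uniform k-subset S we have $Q=\frac{n(n-1)}{k(k-1)}\mathbb EQ_S$.

Take $p=\lfloor n/k\rfloor$ disjoint k-subsets $S_j$. Multiply an optimal vector on each by an independent random sign, and set the other variables to zero. This shows that $\sum_jZ^*(Q_{S_j})\ge Z^*(Q)$. Hence $\mathbb EZ^*(Q_S)\ge Z^*(Q)/p$, and the ratio is at most $\frac{n(n-1)}{k(k-1)p}\le4n/k$. □

### 2.2. An upper estimate for all splittings

**Proposition 2.3.** *Let* $Y^0$ *be symmetric and* $\delta>0$. *Suppose that for every subspace* $H'$ *of dimension at most 3k there is a random vector x, with second moment Y, such that*

- $\mathbb E\|x\|_\infty^2\le1+\delta$;
- *Y and* $Y^0$ *agree on* $H'$;
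- $|Y_{ii}-Y^0_{ii}|\le\delta$ *for all i.*

*Then* $B_k(Q)\le\langle Q,Y^0\rangle/(1+7\delta)$ *for every instance Q.*

**Proof.** Let $\mathcal C$ be the convex hull of the matrices $\operatorname{off}(xx^\top)$ with $x\in\{-1,1\}^n$. It contains 0. Independent rounding shows that $\operatorname{off}(xx^\top)\in\|x\|_\infty^2\,\mathcal C$ for every real x.

Also, $\mathcal C$ contains every symmetric E with zero diagonal and $\|E\|\le1/2$, by the device of Krivine (1979). Indeed, the operator norm is submultiplicative for entrywise products, so the entrywise sine of $\pi E/2$ has norm at most $\sinh(\pi/4)<1$. Adding I to it gives a correlation matrix. The signs of a Gaussian vector with this covariance have second moment $I+E$.

Put $X=I+\operatorname{off}(Y^0)/(1+7\delta)$. It suffices to prove $Z^*(Q')\le\langle Q',X\rangle$ for each symmetric $Q'$ of rank at most k, since these inequalities add up over a splitting.

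Let H be the range of $Q'$ and $P=P_H$. The set $S=\{i\mid P_{ii}>1/2\}$ has at most 2k elements. Apply the hypothesis to $H'=H+\mathbb R^S$, and let D be the diagonal part of $Y-Y^0$. Then D vanishes on S, and $\operatorname{off}(Y^0)$ agrees with $\operatorname{off}(Y)+D$ on H.

Let $D'$ be diagonal, with $D'_{ii}=D_{ii}/(1-P_{ii})$ outside S and zero on S. The matrix

$$E=D-\tfrac12\big((I-P)D'+D'(I-P)\big)$$

has zero diagonal, agrees with D on H, and has norm at most $3\delta$. So $\operatorname{off}(Y)+E\in(1+7\delta)\mathcal C$. Therefore X agrees on H with a convex combination of matrices $xx^\top$, $x\in\{-1,1\}^n$, as required. □

### 2.3. Random subspaces seen through k linear forms

In this subsection Γ is an $n_0\times n_1$ matrix with independent $N(0,1/n_1)$ entries, $r=n_0/n_1\ge1$, and

$$1\le k\le \frac{c\,n_1}{r^2\ln^3n_0},\tag{1}$$

where c is a small absolute constant. Put $h=\lceil\log_2n_0\rceil+1$ and $\varrho_i^2=200\,rki\,h^2$.

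For $1\le i\le k$, let $\mathcal V_i$ consist of the $n_0\times i$ matrices V with orthonormal columns that satisfy $VV^\top\preceq\Sigma$ for some Σ of the following kind: Σ has rank at most k and is a convex combination of matrices $uu^\top$ with $\|u\|_1\le\varrho_i$.

We use a theorem of Batson et al. (2012). If $W=\sum_qv_qv_q^\top$ has rank at most p, then there are weights $s_q\ge0$, at most 4p of them nonzero, such that $W\preceq\sum_qs_qv_qv_q^\top\preceq9W$.

**Proposition 2.4.** *With probability tending to 1 as* $n_0\to\infty$, *all rows of* Γ *have norm at most 2,* $\|\Gamma\|\le3\sqrt r$, *and* $\|\Gamma^\top V\|_F^2\ge i/4$ *for all* $i\le k$ *and* $V\in\mathcal V_i$.

**Proof.** The first two claims are standard Gaussian estimates. For the third, we cover $\mathcal V_i$ by few small balls.

Let $VV^\top\preceq\sum_q\pi_qu_qu_q^\top$ as in the definition. Apply the quoted theorem to the vectors $\sqrt{\pi_q}\,(u_q,1)$. It gives weights $p_q\ge0$, at most 8k of them nonzero, with $VV^\top\preceq\sum_qp_qu_qu_q^\top$ and $\sum_qp_q\le9$. Consequently

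$$V=\sum_q\sqrt{p_q}\,u_qc_q^\top\qquad\text{with }\sum_qc_qc_q^\top\preceq I_i.$$

By Cauchy–Schwarz, $\sum_q\sqrt{p_q}\,\|u_q\|_1\|c_q\|\le3\varrho_i\sqrt i$. So $V/(3\varrho_i\sqrt i)$ lies in the convex hull of the matrices $\pm e_l\hat c_q^\top$, where $\hat c_q=c_q/\|c_q\|$.

By Maurey's sampling argument (Pisier, 1981), it is within Frobenius distance $N^{-1/2}$ of an average of N such matrices. Replacing each $\hat c_q$ by a point of a fixed $N^{-1/2}$-net of the sphere adds an error $N^{-1/2}$. Take $N=\lceil200^2r\varrho_i^2\rceil$. Then $\mathcal V_i$ is covered by

$$(3\sqrt N)^{8ki}(16kn_0)^N=\exp\big(O(r^2ki\ln^3n_0)\big)\le e^{in_1/32}$$

balls of radius $0.03\sqrt{i/r}$. The last inequality follows from (1).

Choose a member of $\mathcal V_i$ in each ball that meets it. For a fixed V, the variable $n_1\|\Gamma^\top V\|_F^2$ is chi-squared with $in_1$ degrees of freedom. Thus $\|\Gamma^\top V\|_F^2\ge i/2$ except with probability $e^{-in_1/16}$. With probability tending to 1, this holds for all chosen matrices and all i. Every $V\in\mathcal V_i$ then satisfies $\|\Gamma^\top V\|_F\ge(2^{-1/2}-0.18)\sqrt i\ge\sqrt i/2$. □

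The next result resembles the bounded representations arising from Kashin (1977). It says that, on any subspace of dimension k, a vector with bounded second moment looks like a vector in the range of Γ plus a vector with bounded entries. We will need the first summand to depend linearly on the given vector.

**Proposition 2.5.** *Let* Γ *satisfy the conclusions of Proposition 2.4, and let* $\dim H\le k$. *There is a matrix* Θ *with* $\|\Theta\|\le2h$ *such that every finitely supported random vector w with* $\mathbb Eww^\top\preceq I$ *admits a vector* $b=b(w)$ *with*

$$P_H(w-\Gamma\Theta w-b)=0,\qquad\mathbb E\|b\|_\infty^2\le1.$$

**Proof.** Replacing w by $P_Hw$, we may assume $w\in H$. We describe one reduction step. Suppose that w takes its values in a subspace of H of dimension less than 2i, where $i\le k$.

In the manner of Lewis (1978), let Σ maximize $\ln\det(I+\Sigma)$ over the convex hull of $\{uu^\top\mid u\in H,\ \|u\|_1\le\varrho_i\}$. For each such u, optimality gives

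$$u^\top(I+\Sigma)^{-1}u\le\operatorname{tr}\big(\Sigma(I+\Sigma)^{-1}\big)\le k.$$

Write $H=H_0\oplus H_1$ according to whether the eigenvalues of Σ are below 1 or at least 1. Let $P_0,P_1$ be the projectors. Then $\|P_0u\|\le\sqrt{2k}\,\|u\|_1/\varrho_i$ for all $u\in H$. By the Hahn–Banach theorem, each $v\in H_0$ equals $P_Hb$ for some b with

$$\|b\|_\infty\le\sqrt{2k}\,\|v\|/\varrho_i.\tag{2}$$

Next write $H_1=J\oplus H_2$ according to whether the eigenvalues of $P_1\Gamma\Gamma^\top P_1$ are below 1/4 or at least 1/4. Since $P_1\preceq\Sigma$, any i orthonormal vectors of $H_1$ form a member of $\mathcal V_i$. Hence $\dim J<i$.

Let $P_2$ project on $H_2$, and put $\Theta_i=\Gamma^\top(P_2\Gamma\Gamma^\top P_2)^+$, using the pseudoinverse. Then $\|\Theta_i\|\le2$ and $P_1\Gamma\Theta_i=P_2$. Therefore

$$w-P_H\Gamma\Theta_iw-P_Jw=P_0(w-\Gamma\Theta_iw).$$

The right side has norm at most $7\sqrt r\,\|w\|$, and $\mathbb E\|w\|^2\le2i$. By (2) it equals $P_Hb_i$, where

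$$\mathbb E\|b_i\|_\infty^2\le196\,rki/\varrho_i^2\le h^{-2}.$$

The remainder $P_Jw$ has second moment at most I and lies in a subspace of dimension less than i.

Start with i the largest power of 2 not exceeding k, and halve i at each step. After at most h steps the remainder is zero. Each remainder is the image of the original w under a linear contraction. Adding the contributions of the steps gives Θ and b. □

## 3. Instances with a large ratio

### 3.1. Parameters and probes

Fix an integer $s\ge1$ and let t be a large real number. Implied constants may depend on s. Let $\mathbb F$ be a field of characteristic 2 and order M, with $t^{12}\le M<2t^{12}$. Let $\chi:\mathbb F\to\{-1,1\}$ be a nontrivial additive character. Let $L=M^\ell$ be the least power of M such that $L^s\ge\exp(t^2+t^{3/2})$. Put

$$R=M^{2s+1},\qquad\Delta=R^4,\qquad m=\Delta L,\qquad d=mR,\qquad\gamma=1/(Rt^3).$$

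Thus R is bounded by a power of t, whereas L exceeds every power of t.

Let $\mathcal P$ be the set of polynomial maps $\mathbb F\to\mathbb F^\ell$ of degree at most s. We identify them with their $(s+1)\times\ell$ coefficient matrices, so $|\mathcal P|=L^{s+1}$. Let $\mathcal B$ be the space of the R scalar polynomials of degree at most 2s. For $A,f\in\mathcal P$, the inner product $A\cdot f$ belongs to $\mathcal B$.

A *point* is a pair $v=(\lambda,\alpha)\in\mathbb F\times\mathbb F^\ell$, and A *passes through* v if $A(\lambda)=\alpha$. A set $\mathcal L\subseteq\mathbb F\times\mathbb F^\ell\times\mathbb F$ *covers* A if, for some $\beta\in\mathcal B$, we have $(\lambda,A(\lambda),\beta(\lambda))\in\mathcal L$ for at least $M/t$ values of λ.

**Proposition 3.1.** *There are* $A_1,\dots,A_m\in\mathcal P$ *with the following properties.*

*(i) For every nonzero* $c\in\mathbb F^{s+1}$ *and every* $\alpha\in\mathbb F^\ell$, *the number of indices p with* $c^\top A_p=\alpha$ *lies in* $[\Delta/2,2\Delta]$.

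*(ii) Any set that covers at least* $\gamma m$ *of the* $A_p$ *covers at least a fraction* $\gamma/2$ *of* $\mathcal P$.

**Proof.** Choose the $A_p$ independently and uniformly. By Chernoff's inequality, (i) fails with probability at most $2M^{s+1}Le^{-\Delta/8}$. By Hoeffding's inequality, (ii) fails with probability at most $2^{M^2L}e^{-\gamma^2m/2}$. Both tend to 0. □

Fix such a family. Let $\deg v\in[\Delta/2,2\Delta]$ be the number of $A_p$ passing through v, and put $\mu_v=\deg v/(mM)$. Then $\sum_v\mu_v=1$.

Our main variables are $a=(a_{p,\beta})\in[-1,1]^d$, with $p\le m$ and $\beta\in\mathcal B$. Put $N(a)=\|a\|^2/m\le R$. For $f\in\mathcal P$, let $a^f_{p,\beta}$ be 1 if $A_p\cdot f=\beta$ and 0 otherwise. Then $N(a^f)=1$.

For $v=(\lambda,\alpha)$ and $j\in\mathbb F$, a *probe* at $(v,j)$ is the random linear form

$$a\mapsto\epsilon\sum_{\beta:\ \beta(\lambda)=j}\chi(\psi(\beta))\,a_{p,\beta}.$$

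Here the sign ϵ, the linear functional $\psi:\mathcal B\to\mathbb F$, and the index p of a map passing through v are independent and uniform. A probe has $R/M$ coefficients, each equal to ±1. Its value at $a^f$ is ±1 if $\alpha\cdot f(\lambda)=j$, and 0 otherwise. For fixed a its value is symmetric, with variance

$$\sigma^2_{v,j}=\frac1{\deg v}\sum_{p:\,A_p(\lambda)=\alpha}\ \sum_{\beta:\,\beta(\lambda)=j}a_{p,\beta}^2.$$

Call $(v,j)$ *heavy* if $\sigma_{v,j}^2>t^{-6}$, and *light* otherwise. Let $\nu_v(a)\le R$ be the sum of the light variances at v. Call a *structured* if its heavy pairs cover at least $\gamma m$ of the $A_p$.

We have $N(a)=\sum_v\mu_v\sum_j\sigma_{v,j}^2$. The heavy pairs contribute

$$\frac1{mM}\sum_{p,\beta}a_{p,\beta}^2\,\big|\{\lambda\mid(\lambda,A_p(\lambda),\beta(\lambda))\text{ is heavy}\}\big|.$$

The uncovered $A_p$ account for at most $N(a)/t$ of this sum. If a is not structured, the covered ones account for at most $\gamma R=t^{-3}$. Hence

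$$(1-1/t)N(a)\le\sum_v\mu_v\nu_v(a)+t^{-3}\qquad\text{if }a\text{ is not structured.}\tag{3}$$

### 3.2. Linear forms that bound the light part

A *test* at v is a sum T of independent probes at $(v,j)$, one for each $j\in\mathbb F$. It satisfies $T(a^f)=\pm1$ for all f, and $|T(a)|\le R\|a\|_\infty$. Choosing the index p separately for each j follows the partition systems of Feige (1998).

**Proposition 3.2.** *For each v there is a family* $\mathcal T_v$ *of* $e^{t^2/2+O(t)}$ *tests with the following property. If* $a\in[-1,1]^d$ *and* $\nu_v(a)\ge t^{-2}$, *then* $|T(a)|\ge1+1/(2t)$ *for some* $T\in\mathcal T_v$.

**Proof.** Fix such an a and put $\nu=\nu_v(a)$. We compare a random test with a sum of signs, as in Eaton (1970). Let $\varphi(x)=(|x|-(t+1)\sqrt\nu)_+^3$. The derivative of

$$q\mapsto\varphi(x+\sqrt q)+\varphi(x-\sqrt q)$$

is the mean of $\varphi''$ on $[x-\sqrt q,x+\sqrt q]$. Since $\varphi''$ is nonnegative and convex, this function of q is nondecreasing and convex. So we can replace each light probe by $\pm\sigma_{v,j}$, and each heavy probe by 0, without increasing $\mathbb E\varphi$. This gives

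$$R^3\Pr\big(|T(a)|\ge1+1/t\big)\ge\mathbb E\varphi(T(a))\ge\nu^{3/2}\Pr(U\ge t+2).$$

Here $U=\sum_jc_j\epsilon_j$ has independent signs, $\sum_jc_j^2=1$ and $c_j^2\le t^{-4}$.

Tilt the signs by $e^{\theta U}$, with $\theta=t+5$. The mean of U becomes $\sum_jc_j\tanh(\theta c_j)\in[\theta-1,\theta]$, and its variance is at most 1. So the tilted probability of $[\theta-3,\theta+2]$ is at least 3/4. Using $\ln\cosh x\ge x^2/2-x^4/12$, we obtain

$$\Pr(U\ge t+2)\ge\tfrac34e^{-\theta(\theta+2)}\prod_j\cosh(\theta c_j)\ge e^{-t^2/2-O(t)}.$$

Thus a random test has $|T(a)|\ge1+1/t$ with probability at least $e^{-t^2/2-O(t)}$.

At most $2\Delta R$ coordinates of a matter at v. Divide their range into cubes of side at most $1/(2tR)$. In each cube choose one vector with $\nu_v\ge t^{-2}$, if there is one. There are $\exp(t^{O(1)})$ chosen vectors, so a union bound shows that $e^{t^2/2+O(t)}$ independent tests suffice for all of them. Within a cube, a test varies by at most $1/(2t)$. □

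### 3.3. Linear forms that exclude structured vectors

We now add probes along a member of $\mathcal P$, instead of adding them at one point. Put $n_0=L^{s+1}/R^{10}$.

**Proposition 3.3.** *There are a linear map* $S:\mathbb R^d\to\mathbb R^{n_0}$ *with* $\|S(a)\|_\infty\le t^{-2}R\|a\|_\infty$, *a set* $\mathcal U\subseteq\{-1,0,1\}^{n_0}$ *of size at most* $(2R)^d$, *and a map* $w:\mathcal P\to\mathbb R^{n_0}$ *with the following properties.*

*(i) For each structured a, some* $u\in\mathcal U$ *satisfies* $u^\top(S(a)-z)\ge n_0/R^5$ *for all* $z\in[-1,1]^{n_0}$.

*(ii) For all f, we have* $\|S(a^f)-w(f)\|_\infty\le(4s+2)t^{-2}$.

*(iii) For uniform f, we have* $\mathbb E\,ww^\top\preceq t^{-16}I$ *and* $\mathbb E\,w(a^f)^\top=0$.

**Proof.** Draw the rows of S independently. For one row, choose $A\in\mathcal P$ and $\beta\in\mathcal B$ uniformly. For each λ, take an independent probe at $(\lambda,A(\lambda),\beta(\lambda))$, with data $\epsilon_\lambda,\psi_\lambda,p_\lambda$. The row $S_i$ is $t^{-2}$ times the sum of these probes.

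*Values at structured vectors.* Let a be structured. By Proposition 3.1(ii), with probability at least $\gamma/(2R)$ the pair $(A,\beta)$ meets at least $M/t$ heavy pairs. The conditional variance of $S_i(a)$ is then at least $M/t^{11}\ge10$. Since $|S_i(a)|\le R$,

$$\Pr(|S_i(a)|\ge3)\ge\gamma/(2R^3)\ge4R^{-5}.$$

Divide $[-1,1]^d$ into $(2R)^d$ cubes of side $1/R$. Choose a structured vector in each cube that contains one. We have $d\ln(2R)=o(n_0/R^5)$. By Chernoff's inequality, with probability $1-o(1)$ every chosen vector has $|S_i(a)|\ge3$ for at least $2n_0/R^5$ rows.

*Values at the vectors* $a^f$. Put $s_\lambda(f)=\epsilon_\lambda\chi(\psi_\lambda(A_{p_\lambda}\cdot f))$. Then

$$t^2S_i(a^f)=\sum_\lambda s_\lambda(f)\,\mathbf 1\big[(A\cdot f)(\lambda)=\beta(\lambda)\big].$$

If $A\cdot f\ne\beta$, at most 2s terms are nonzero. So this sum is always within 2s of

$$\sum_\lambda s_\lambda(f)\,\mathbf 1[A\cdot f=\beta]=\sum_\lambda s_\lambda(f)\,\frac1R\sum_\phi\chi\big(\phi(A\cdot f-\beta)\big),\tag{4}$$

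where ϕ runs over the linear functionals on $\mathcal B$.

Let $G_\phi=(\phi(x^{i+j}))_{0\le i,j\le s}$, so that $\phi(A\cdot f)=\langle G_\phi A,f\rangle$. The determinant of $G_\phi$ is a nonzero polynomial of degree $s+1$ in ϕ. It therefore vanishes for at most a fraction $(s+1)/M$ of the functionals.

Define $t^2w_i(f)$ by keeping in (4) only the pairs $(\lambda,\phi)$ for which both $G_\phi$ and $G_{\phi+\psi_\lambda}$ are invertible. The discarded terms have total absolute value at most $2(s+1)$. This proves (ii).

If A has rank $s+1$, the matrices $G_\phi A$ are distinct. Each inner sum, with its factor $1/R$, then has $L^2$ norm at most $R^{-1/2}$. So $\mathbb Ew_i^2\le t^{-4}M^2/R\le t^{-16}$.

*Orthogonality.* The function $w_i$ is a combination of at most MR characters $f\mapsto\chi(\langle\Omega,f\rangle)$, with frequencies $\Omega=G_\phi A+G_{\psi_\lambda}A_{p_\lambda}$.

Fix Ω, λ and ϕ, and condition on a value ψ of $\psi_\lambda$ for which the pair $(\lambda,\phi)$ is kept. Let $e=(1,\lambda,\dots,\lambda^s)^\top$. If Ω arises with $p_\lambda=p$, then $e^\top A=e^\top A_p$, and hence

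$$e^\top G_\phi^{-1}G_{\phi+\psi}\,A_p=e^\top G_\phi^{-1}\Omega.$$

The row vector multiplying $A_p$ is nonzero, so Proposition 3.1(i) leaves at most 2Δ possible indices p. Each of them determines A, and each resulting pair $(A,p)$ has probability at most $2/(\Delta L^{s+1})$. Thus a given frequency occurs in a row with probability at most $4MR/L^{s+1}$.

The coordinates of $a^f$ use at most d frequencies in all, namely the $G_\psi A_p$. Call a row *bad* if its matrix A has rank less than $s+1$, or if it shares a frequency with $a^f$ or with another row. This has probability at most

$$\frac{M^{s+1}}L+(d+n_0MR)\frac{4MR}{L^{s+1}}\le R^{-6}.$$

With probability $1-o(1)$ there are at most $n_0/R^5$ bad rows. Fix an outcome with this property and the one obtained for structured vectors. Replace $S_i$ and $w_i$ by 0 in the bad rows. Then (ii) and (iii) hold.

Each chosen structured vector retains at least $n_0/R^5$ rows of absolute value at least 3. Let u record their signs and vanish elsewhere, and let $\mathcal U$ be the set of these vectors u. A row varies by at most 1 within a cube, which gives (i). □

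### 3.4. The optimal value and the splitting bound

Put $r=R^{13}$ and $n_1=n_0/r$. Let $k_0$ be the largest integer satisfying (1), so that $k_0\ge L^{s+1}/t^{O(1)}$. Let K be the range of the Gaussian matrix Γ.

For a fixed u, the inequality $\|P_Ku\|\le2\|u\|/\sqrt r$ fails with probability at most $e^{-n_1/2}$ (Dasgupta and Gupta, 2003). Since $\ln|\mathcal U|=o(n_1)$, we may fix Γ so that it holds for all $u\in\mathcal U$, and so that the conclusions of Proposition 2.4 hold for $k_0$.

Introduce one variable $y_T$ for each test, and variables $z\in\mathbb R^{n_0}$. Define the quadratic form

$$F(a,y,z)=\Big(1-\frac1t\Big)N(a)-4t^2R\sum_v\mu_v\sum_{T\in\mathcal T_v}\big(T(a)-y_T\big)^2-\frac{4R^{11}}{n_0}\big\|P_{K^\perp}(S(a)-z)\big\|^2.$$

**Proposition 3.4.** *If all variables lie in* $[-1,1]$, *then* $F\le t^{-2}+t^{-3}$.

**Proof.** Suppose first that a is not structured. Each v with $\nu_v(a)\ge t^{-2}$ contributes at least $\mu_vR\ge\mu_v\nu_v(a)$ to the first penalty, by Proposition 3.2. The claim follows from (3).

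Now let a be structured. Take u from Proposition 3.3(i), and put $e=S(a)-z$. We have $\|e\|\le R\sqrt{n_0}$, so

$$|u^\top P_Ke|\le2Rn_0/\sqrt r\le n_0/(2R^5).$$

Hence $u^\top P_{K^\perp}e\ge n_0/(2R^5)$, and $\|P_{K^\perp}e\|^2\ge n_0/(4R^{10})$. The second penalty is at least $R\ge N(a)$, so $F\le0$. □

We make the diagonal negligible by duplicating variables, as in Arora et al. (2005). The absolute diagonal coefficients of F add up to at most $e^{t^2/2+O(t)}$ on the variables $(a,y)$, and to at most $4R^{11}$ on z. Replace each coordinate of $(a,y)$ by the mean of $e^{t^2/2+O(t)}$ new variables. Replace each coordinate of z by the mean of $\lceil4t^3R^{11}\rceil$ new variables. With a suitable constant in the exponent, the matrix $\tilde F$ of the resulting form satisfies

$$\sum_i|\tilde F_{ii}|\le2t^{-3}.\tag{5}$$

The number of new variables is at most

$$Le^{t^2+O(t)}+n_0\lceil4t^3R^{11}\rceil\le R^2L^{s+1}.$$

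For any $n\ge R^2L^{s+1}$, add unused variables to reach order n, and put $Q=-\operatorname{off}(\tilde F)$.

**Proposition 3.5.** *This instance satisfies* $Z^*(Q)\ge-t^{-2}-3t^{-3}$. *For* $k\le k_0/3$, *it satisfies* $B_k(Q)\le-1+O(1/t)$.

**Proof.** The first claim follows from Proposition 3.4 and (5).

For the second, take f uniform in $\mathcal P$ and put

$$\xi=\big(a^f,\ (T(a^f))_T,\ S(a^f)\big),\qquad Y=\mathbb E\,\xi\xi^\top+t^{-10}\,\Gamma\Gamma^\top.$$

Here and below, vectors and matrices on $\mathbb R^{n_0}$ are placed in the z-block. Both penalties vanish on $\xi+K$, so $\langle F,Y\rangle=1-1/t$. The diagonal entries of Y are at most 1. On the z-block they are $O(t^{-4})$, by Proposition 3.3(ii) and (iii).

Let D be the linear map that copies each variable to its duplicates and sets the unused variables to zero. Put $Y^0=DYD^\top$. By (5),

$$\langle Q,Y^0\rangle=-1+O(1/t).$$

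It remains to check the hypothesis of Proposition 2.3 with $\delta=O(t^{-4})$.

Let $\dim H'\le3k$, and let H be the projection of $D^\top H'$ on the z-block. Apply Proposition 2.5 to $t^8w(f)$ and rescale. We obtain Θ and b with

$$P_H(w-\Gamma\Theta w-b)=0,\qquad\|\Theta\|=O(t^2),\qquad\mathbb E\|b\|_\infty^2\le t^{-16}.$$

The second moment Σ of $\Theta w$ is at most $O(t^{-12})I\preceq t^{-10}I$. Let g be an independent centered Gaussian vector with covariance $\Gamma(t^{-10}I-\Sigma)\Gamma^\top$. Its entries have variance at most $4t^{-10}$, so $\mathbb E\|g\|_\infty^2=O(t^{-10}\ln n_0)=O(t^{-8})$. Consider

$$x=\xi-w+b+g,\qquad x'=\xi-\Gamma\Theta w+g.$$

The vector ξ is linear in $a^f$, so $\mathbb E\,w\xi^\top=0$. Therefore $x'$ has second moment exactly Y. The difference $x-x'$ lies in the z-block and is orthogonal to H. Thus the second moment of Dx agrees with $Y^0$ on $H'$.

On the variables $(a,y)$, the vector x equals ξ and has entries in $[-1,1]$. Its z-block is $(S(a^f)-w)+b+g$, whose squared maximum norm has expectation $O(t^{-4})$. These two facts give the other two conditions of Proposition 2.3. □

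## 4. Comparison with the semidefinite relaxation

To match the leading constant we need a sharp upper estimate. We prove it with a cap on the eigenvalues, which will also give Proposition 4.3. For $\Lambda\ge1$, let

$$\omega_\Lambda=\max\{-\langle Q,X\rangle\mid0\preceq X\preceq\Lambda I,\ X_{ii}\le1\text{ for all }i\}.$$

The proof uses a random walk with frozen coordinates, as do Lovett and Meka (2015) and Abbasi-Zadeh et al. (2018).

**Proposition 4.1.** *Every instance satisfies* $\omega_\Lambda\le\big(\ln\Lambda+O(\ln\ln3\Lambda)\big)\,|Z^*(Q)|$.

**Proof.** Write $q(x)=-x^\top Qx$ and $\omega=\omega_\Lambda$. Let X be optimal and $V=X^{1/2}$. Put

$$\eta=\frac1{20+\ln\Lambda},\qquad\delta=\sqrt{\eta^3/\Lambda},\qquad\mu=\delta/\eta^2,\qquad\tau^2=2\ln(2/\delta).$$

Start from $x=e=0$ and perform N steps. At step j, let $P_j$ project on the coordinates with $|x_i|\ge\tau$, and put

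$$X_j=V(I+\mu VP_jV)^{-1}V\preceq X.$$

Draw a uniform sign vector $\epsilon_j$ and let $g_j=N^{-1/2}X_j^{1/2}\epsilon_j$. Add $(I-P_j)g_j$ to x, and add $P_jg_j$ to e. At the end put $z=x+e$.

Each coordinate of x is a martingale whose increments are conditionally subgaussian with variance parameter $1/N$. It is therefore frozen with probability at most $2e^{-\tau^2/2}=\delta$, so $\mathbb EP_j\preceq\delta I$. Also $\|x\|_\infty\le\tau+\sqrt{n/N}$.

From the definition of $X_j$ we have $X-X_j\preceq\mu XP_jX$ and $P_jX_jP_j\preceq P_j/\mu$. Taking expectations and averaging over j gives

$$0\preceq X-\mathbb Ezz^\top\preceq\mu\delta X^2\preceq\eta X,\qquad\mathbb Eee^\top\preceq\eta^2I.$$

Hence the following three matrices are feasible in the definition of ω:

$$\frac{X-\mathbb Ezz^\top}\eta,\qquad I-\frac{\mathbb Eee^\top}{\eta^2},\qquad\frac14\,\mathbb E(z+e/\eta)(z+e/\eta)^\top.$$

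Since $\operatorname{tr}Q=0$, they give $\mathbb Eq(z)\ge(1-\eta)\omega$, $\mathbb Eq(e)\ge-\eta^2\omega$ and $\mathbb Eq(z+e/\eta)\le4\omega$. The identity

$$q(x)=(1+\eta)q(z)+(1+1/\eta)q(e)-\eta\,q(z+e/\eta)$$

now yields $\mathbb Eq(x)\ge(1-7\eta)\omega$. On the other hand, $q(x)\le\|x\|_\infty^2|Z^*(Q)|$. Let $N\to\infty$ and use $\tau^2=\ln(4\Lambda/\eta^3)$. □

**Theorem 4.2.** *For every* $\varepsilon>0$ *there is a constant C such that, for all sufficiently large n and all* $1\le k\le n/(\ln n)^C$,

$$(1-\varepsilon)\ln n\ \le\ \rho_k(n)\ \le\ \sup_Q\frac{SDP(Q)}{Z^*(Q)}\ \le\ \ln n+O(\ln\ln n).$$

*The supremum is over nonzero symmetric matrices of order n with zero diagonal.*

**Proof.** The middle inequality is Proposition 2.1. By semidefinite duality, $-SDP(Q)$ is the maximum of $-\langle Q,X\rangle$ over correlation matrices. These satisfy $X\preceq nI$, so the last inequality is Proposition 4.1 with $\Lambda=n$.

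For the first inequality, choose $s>1/\varepsilon$ and put $E(t)=\exp\big((1+1/s)(t^2+t^{3/2})\big)$. There is a constant $c_1=c_1(s)$ such that, for large t,

$$E(t)\le L^{s+1}\le R^2L^{s+1}\le t^{c_1}E(t).$$

Given a large n, choose t with $t^{c_1}E(t)=n$. Then $\ln n=(1+1/s+o(1))t^2$. Moreover $k_0/3\ge n/t^{O(1)}\ge n/(\ln n)^C$ for a suitable $C=C(s)$. The instance of Proposition 3.5 has ratio at least

$$(1-o(1))\,t^2=\Big(\frac s{s+1}-o(1)\Big)\ln n\ge(1-\varepsilon)\ln n.\qquad\square$$

By Proposition 2.2, the theorem would be false with $C<1$ for any $\varepsilon<1$.

The worst case changes if we limit the number of negative eigenvalues instead of the rank. Subproblems of this kind over $[-1,1]^n$ can be approximated by enumerating the concave directions and solving convex programs (Vavasis, 1992; Anderson et al., 2025).

**Proposition 4.3.** *For every instance Q and* $1\le k\le n$ *there is a vector u such that* $Q+Diag(u)$ *has at most k negative eigenvalues, and the lower bound*

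$$\min_{x\in[-1,1]^n}x^\top(Q+Diag(u))x-\sum_iu_i$$

*has ratio at most* $\ln(n/k)+O(\ln\ln(3n/k))$.

**Proof.** Take $\Lambda=n/k$. The program defining $\omega_\Lambda$ is strictly feasible. By duality there are $u'\ge0$ and $W\succeq0$ with

$$Q+Diag(u')+W\succeq0,\qquad\sum_iu_i'+\Lambda\operatorname{tr}W=\omega_\Lambda.$$

Put $u_i=u_i'+\operatorname{tr}W/k$, so that $\sum_iu_i=\omega_\Lambda$. Then $Q+Diag(u)\succeq(\operatorname{tr}W/k)I-W$, and the latter matrix has at most k negative eigenvalues. Since $u\ge0$, the bound is at least $Z^*(Q)-\omega_\Lambda$. Proposition 4.1 completes the proof. □

## 5. Conclusion

For $k=\lfloor n/(\ln n)^C\rfloor$ and large n, arbitrarily many subproblems of rank k can leave a ratio of $(1-\varepsilon)\ln n$. One subproblem with k negative eigenvalues always gives a ratio $O(\ln\ln n)$. In the worst case it therefore matters that the convex part of the objective stays in the same subproblem as the concave part.

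We have not determined the best exponent C, nor the order of $\rho_k(n)$ when $k>n/(\ln n)^C$. Our instances have entries of both signs, so they do not settle the ratio of $B_k$ for the maximum cut problem with nonnegative weights.
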